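# A short proof of the coverage properties of Bayesian credible intervals for a lower bounded parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** For estimating a lower bounded parametric function in the presence of a symmetric and unimodal pivot, Marchand and Strawderman (2006) determine the $100(1-\alpha)\%$ HPD credible interval under a truncated noninformative prior. They bound its frequentist coverage below by $\frac{1-\alpha}{1+\alpha}$, and they evaluate the coverage at the boundary and at infinity. We derive all four results from one double inequality for the posterior probability of the constraint. No posterior quantile function, separation into cases, or fixed point lemma is required. We also show that, when the pivot has a random denominator, the strictness of the bound and the limit at infinity each need a proviso. Finally, the same inequality gives the lower bound for skewed pivots, including that of a lower bounded Gamma scale parameter.

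## 1. Introduction

Let $X\sim N(\theta,1)$ with $\theta\ge 0$, and let $I(X)$ be the $100(1-\alpha)\%$ highest posterior density (HPD) interval for the flat prior on $[0,\infty)$. Roe and Woodroofe [5] proved that

$$P_\theta\big(I(X)\ni\theta\big)\ \ge\ \frac{1-\alpha}{1+\alpha}\qquad\text{for all }\theta\ge 0, \tag{1}$$

and Zhang and Woodroofe [6] obtained the same bound with the variance unknown. Marchand and Strawderman [2, Theorem 1] extended (1) to every model with a symmetric unimodal linear pivot whose sampling and posterior distributions agree. They later treated other credible intervals by means of spending functions [3]. The bound $1-\frac{3\alpha}{2}$, available under logconcavity, is the subject of [4] and [1].

The proofs in [5], [2] and [3] all begin by computing the endpoints of the interval. In [5] and [2], the one-sided and two-sided cases are solved separately, and the point at which they meet is located. Then [5] inverts the endpoints, while [2] minimizes the half-width through a monotonicity and fixed point lemma. In [3], the endpoints are expressed through a spending function, which is then shown to lie between two explicit envelopes.

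Our aim is to prove the theorem of [2] without these steps. The equations for the two cases go back to [5, (4) and (5)]. The observation made here is that *each of them remains true, as an inequality, in the other case*. The two inequalities bound the posterior probability of the constraint from opposite sides, and comparing the bounds gives (1). We retain two ideas from earlier work. One is the description of the truncated posterior as a conditional distribution of the pivot [5]. The other is the comparison with a pivotal interval of fixed level [2].

Two statements in [2, Theorem 1] are false in the generality in which they are printed: that the inequality in (1) is always strict, and that the coverage tends to $1-\alpha$ along every sequence for which the estimand tends to infinity. We prove each under a proviso which holds automatically when the denominator of the pivot is constant, and we give a counterexample to the unqualified statements. Everything else is proved under the original hypotheses alone.

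Section 2 contains the whole proof. Section 3 examines the two provisos through examples, and Section 4 applies the argument to asymmetric models.

## 2. Symmetric models

Let $X$ have density $f(x;\theta)$, let $\tau(\theta)$ be a real parametric function known to be nonnegative, and fix $\alpha\in(0,1)$. As in [2], we assume that there are a pivot

$$T=\frac{a_1(X)-\tau(\theta)}{a_2(X)},\qquad a_2>0,$$

a cdf $G$, and a prior $\pi$ on the unrestricted parameter space such that

$$T\,|\,\theta\sim G\ \text{ for all }\theta,\qquad\quad T\,|\,x\sim G\ \text{ under }\pi,\text{ for all }x. \tag{2}$$

In this section the density $G'$ is symmetric and strictly unimodal about $0$. In particular, $G$ is strictly increasing wherever $0<G<1$. We write $I(x)$ for the $100(1-\alpha)\%$ HPD set for $\tau(\theta)$ under the truncated prior $\pi_0(\theta)=\pi(\theta)1_{[0,\infty)}(\tau(\theta))$, and $C(\theta)=P_\theta(I(X)\ni\tau(\theta))$ for its coverage.

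Put $y=a_1(x)/a_2(x)$. The constraint $\tau(\theta)\ge0$ reads $T\le y$. Hence the posterior distribution of $T$ under $\pi_0$ is $G$ conditioned on $T\le y$. (This makes sense almost surely, since $G(y)\ge G(T)>0$ with probability one when the true parameter obeys the constraint.) Given $x$, the quantity $\tau(\theta)$ is an affine function of $T$, and the level sets of $G'$ are intervals $[-d,d]$. Therefore

$$\tau(\theta)\in I(x)\iff -d\le T\le\min(d,y), \tag{3}$$

where $d=d(x)>0$ is chosen to give credibility $1-\alpha$.

**Definition 1.** Let $p=G(y)$ and $q=G(d)$. Let $q_0=\frac1{1+\alpha}$ and $d_0=G^{-1}(q_0)$.

**Lemma 1.** *We have*

$$\frac{1-q}{\alpha}\ \le\ p\ \le\ \frac{2q-1}{1-\alpha}, \tag{4}$$

*with equality on at least one side.*

*Proof.* The interval in (3) has $G$-probability $\min(q,p)-(1-q)$. Credibility $1-\alpha$ thus means that

$$\min\{\,2q-1,\ \ p-(1-q)\,\}=(1-\alpha)p .$$

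So both entries are at least $(1-\alpha)p$, and one of them is equal to it. □

**Theorem 1.** *Under the above assumptions:*

(a) *$I(x)=\big[\max\{0,\,a_1(x)-d\,a_2(x)\},\ a_1(x)+d\,a_2(x)\big]$, where $d=G^{-1}(q)$ and*

$$q=\max\Big\{1-\alpha p,\ \ \tfrac12+\tfrac{1-\alpha}{2}\,p\Big\}. \tag{5}$$

(b) *$C(\theta)\ge\frac{1-\alpha}{1+\alpha}$ whenever $\tau(\theta)\ge0$. The inequality is strict if $a_2$ is constant or, more generally, if for some $M<\infty$*

$$P_\theta\big(d_0<T<d_0+\varepsilon,\ a_2(X)\le M\big)>0\quad\text{for all }\varepsilon>0. \tag{6}$$

(c) *$C(\theta)=\frac1{1+\alpha}$ whenever $\tau(\theta)=0$.*

(d) *$C(\theta_i)\to1-\alpha$ if $a_2$ is constant and $\tau(\theta_i)\to\infty$ or, more generally, if $\tau(\theta_i)/a_2(X)\to\infty$ in $P_{\theta_i}$-probability.*

*Proof.* The variable $U=G(T)$ is uniform on $(0,1)$ under every $P_\theta$. When $\tau(\theta)\ge0$, the condition $T\le y$ holds automatically, so (3) gives

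$$C(\theta)=P_\theta(1-q\le U\le q). \tag{7}$$

**(a)** Solve (3) for $\tau(\theta)$, and (4) for $q$.

**(b)** Comparing the outer terms of (4) gives $q\ge q_0$. By (7), $C(\theta)\ge 2q_0-1=\frac{1-\alpha}{1+\alpha}$.

For strictness we may suppose $\tau(\theta)>0$, in view of (c). If $T>d_0$ and $a_2(X)\le M$, then $p\ge G(d_0+\tau(\theta)/M)>q_0$. The right side of (4) then gives $q\ge q_1$ for a constant $q_1>q_0$. So coverage also occurs on $\{q_0<U<q_1,\ a_2(X)\le M\}$, which has positive probability by (6).

**(c)** Here $T=y$, so $p=U$. By (4), $1-q\le\alpha U\le U$. By (5), $U\le q$ if and only if $U\le1-\alpha U$ or $2U\le 1+(1-\alpha)U$, and each of these says that $U\le q_0$. Hence $C(\theta)=q_0$.

**(d)** Since $y=T+\tau(\theta_i)/a_2(X)$ and $T\sim G$, we have $p\to1$ in probability. By (5), $q\to1-\frac\alpha2$ in probability, and (7) gives $C(\theta_i)\to1-\alpha$. □

**Remark 1.** The proof of (b) does not use (a), and it explains the constant. Let $c=2q-1$ be the credibility, before truncation, of the interval $a_1(x)\pm d\,a_2(x)$. Truncation adds no mass to this interval and leaves one of its two tails intact. It can therefore at most double the odds in favor of the interval:

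$$\frac{1-\alpha}{\alpha}\ \le\ 2\cdot\frac{c}{1-c}.$$

The number $\frac{1-\alpha}{1+\alpha}$ is the probability whose odds are half those of $1-\alpha$.

## 3. Examples

The first two items below cover all the models listed in [2, Section 3]. The third shows that the provisos in parts (b) and (d) cannot be omitted.

**(a)** (constant denominator) The location, scale, multivariate location, multivariate scale and spherically symmetric examples of [2] all have $a_2\equiv1$. For these, Theorem 1 gives the conclusions of [2, Theorem 1] without qualification.

**(b)** (location-scale) In the remaining examples there is a scale parameter $\sigma$ such that the pair $(T,W)$, with $W=a_2(X)/\sigma$, has a distribution free of $\theta$. Then

$$y=T+\lambda/W,\qquad \lambda=\tau(\theta)/\sigma .$$

Part (d) applies when $\lambda\to\infty$, and in particular when $\tau(\theta)\to\infty$ with $\sigma$ fixed. Condition (6) holds if $(T,W)$ has a positive density on $\mathbb R\times(0,\infty)$, as it does for a normal sample with unknown variance.

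Whatever the distribution of $(T,W)$, the bound in part (b) is strict for all but at most one value of $\lambda$. Indeed, suppose that equality holds at $\lambda_1$ and $\lambda_2$, which are positive by part (c). The event $\{-d_0-\varepsilon<T<-d_0\}$ has positive probability. Almost surely on this event, coverage fails for both values, so that $q<G(d_0+\varepsilon)$ for both. As $\varepsilon\to0$, inequality (4) then forces $p\to q_0$, that is $y\to d_0$, uniformly on the event. Thus $\lambda_1/W$ and $\lambda_2/W$ both approach $2d_0>0$, and $\lambda_1=\lambda_2$.

**(c)** (a location-scale model attaining the bound) Let $G$ be the standard normal cdf, and let $D(y)$ be the value of $d$ given by (5). The function $D$ is continuous, with $D(d_0)=d_0$ and $D(y)<y$ for $y>d_0$. Define

$$A_t=\{s>0:\ D(t+s)<|t|\}\ \text{ for }|t|>d_0,\qquad A_t=(0,\infty)\ \text{ for }|t|\le d_0 .$$

Each $A_t$ is open. It is also nonempty, since it contains all small $s>0$ if $t>d_0$, and contains $d_0-t$ if $t<-d_0$. Draw $T\sim G$. Given $T=t$, draw $S$ from the density proportional to $e^{-s}1_{A_t}(s)$. With $W=1/S$, set

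$$X_1=\mu+\sigma TW,\qquad X_2=\sigma W,\qquad \tau(\mu,\sigma)=\mu,\qquad a_j(X)=X_j .$$

This model has density $\sigma^{-2}f_0\big(\frac{x_1-\mu}{\sigma},\frac{x_2}{\sigma}\big)$, where $f_0$ is the density of $(TW,W)$. Take $\pi(\mu,\sigma)=1/\sigma$. The substitution $(v,w)=\big(\frac{x_1-\mu}{\sigma},\frac{x_2}{\sigma}\big)$ has $dv\,dw=x_2\sigma^{-3}d\mu\,d\sigma$. So the posterior density of $(v,w)$ is $f_0$, and (2) holds.

When $\mu=\sigma$, we have $y=T+S$. By construction, $|T|\le D(y)$ then holds if and only if $|T|\le d_0$. Hence

$$C(\mu,\mu)=\frac{1-\alpha}{1+\alpha}\qquad\text{for every }\mu>0 .$$

The bound is therefore attained, and the coverage does not tend to $1-\alpha$ along $\mu=\sigma\to\infty$.

## 4. Asymmetric models

We keep (2), but now let $G$ be any continuous cdf. Note that $G$ remains the cdf of $T$, whereas [2, Section 4] works with $-T$. As Remark 1 suggests, it is enough that the tail spared by truncation be the larger of the two.

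**Assumption 1.** The intervals $B_c=[b_1(c),b_2(c)]$, $0<c<1$, are nested, $B_c$ has $G$-probability $c$, and

$$G(b_1(c))\ \ge\ \frac{1-c}{2}. \tag{8}$$

**Theorem 2.** *Under Assumption 1, let $I(x)$ consist of the values $\tau(\theta)\ge0$ for which $T\in B_c$, where $c=c(x)$ is chosen to give credibility $1-\alpha$ under $\pi_0$. Then $C(\theta)\ge\frac{1-\alpha}{1+\alpha}$ whenever $\tau(\theta)\ge0$, and $C(\theta)\ge\frac1{1+\alpha}$ whenever $\tau(\theta)=0$.*

*Proof.* The credibility equation is $\min\{c,\ p-G(b_1(c))\}=(1-\alpha)p$. Together with (8), it gives

$$\frac{1-c}{2\alpha}\ \le\ p\ \le\ \frac{c}{1-\alpha}.$$

Hence $c\ge c_0=\frac{1-\alpha}{1+\alpha}$. Coverage thus occurs whenever $T\in B_{c_0}$, an event of probability $c_0$.

If $\tau(\theta)=0$, then $T=y>b_1(c)$, so coverage can fail only if $y>b_2(c)$. In that event $c=(1-\alpha)p$, so the uniform variable $p=G(T)$ is at least $\frac1{1+\alpha}$. □

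Equal-tailed intervals $B_c$ satisfy (8) with equality, and give the $G$-equal-tails procedure of [3]. For a strictly unimodal density, the shortest intervals $B_c$ give the HPD procedure, and (8) becomes the skewness condition (16) of [2]. Theorem 2 thus recovers the bounds of [3, Corollary 1] and [2, Corollary 2], as weak inequalities. It does so without spending functions and without Lemmas 3–5 of [2].

We end by verifying the skewness condition for Gamma models, where it was conjectured in [2, Example 2].

**Example 1** (Gamma scale parameter with a lower bound). Let $X\sim\mathrm{Gamma}(r,\theta)$ with $\theta\ge a>0$. Take $\tau(\theta)=\log(\theta/a)$ and $\pi(\theta)=1/\theta$. This is a location model with a flat prior on the logarithmic scale, so (2) holds for $T=\log\frac{X}{r\theta}$. The density of $T$ is proportional to $e^{-rh(t)}$, where $h(t)=e^t-t$.

For $s>1$, let $t_-(s)<0<t_+(s)$ be the two solutions of $h(t)=s$. The left and right tails of the level set $\{h\le k\}$ have probabilities proportional to

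$$\int_k^\infty\frac{e^{-rs}}{1-e^{t_-(s)}}\,ds\qquad\text{and}\qquad\int_k^\infty\frac{e^{-rs}}{e^{t_+(s)}-1}\,ds .$$

The equation $h(t_-)=h(t_+)$ says that $e^t$ has average value $1$ on $[t_-,t_+]$. By convexity, $1\le\frac12(e^{t_-}+e^{t_+})$, that is, $1-e^{t_-}\le e^{t_+}-1$. The left tail is therefore the larger one, which is (8). Consequently, the HPD interval for $\log\theta$ has coverage at least $\frac{1-\alpha}{1+\alpha}$ for all $r>0$, $\alpha\in(0,1)$ and $\theta\ge a$.

## References

[1] Ghashim, E., Marchand, É. and Strawderman, W. E. (2016). On a better lower bound for the frequentist probability of coverage of Bayesian credible intervals in restricted parameter spaces. *Statistical Methodology* **31**, 43–57.

[2] Marchand, É. and Strawderman, W. E. (2006). On the behavior of Bayesian credible intervals for some restricted parameter space problems. *IMS Lecture Notes–Monograph Series* **50**, 112–126. arXiv:math/0611684.

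[3] Marchand, É. and Strawderman, W. E. (2013). On Bayesian credible sets, restricted parameter spaces and frequentist coverage. *Electronic Journal of Statistics* **7**, 1419–1431. Numbering follows arXiv:1208.0028.

[4] Marchand, É., Strawderman, W. E., Bosa, K. and Lmoudden, A. (2008). On the frequentist coverage of Bayesian credible intervals for lower bounded means. *Electronic Journal of Statistics* **2**, 1028–1042.

[5] Roe, B. P. and Woodroofe, M. B. (2000). Setting confidence belts. *Physical Review D* **63**, 013009. Numbering follows arXiv:hep-ex/0007048.

[6] Zhang, T. and Woodroofe, M. (2003). Credible and confidence sets for restricted parameter spaces. *Journal of Statistical Planning and Inference* **115**, 479–490.
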